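# Modulation–Estimation of Many Parameters: The Critical Dimension $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector of $d$ parameters is modulated onto $n$ uses of a Gaussian channel without feedback, and is estimated under a $q$-th power error cost. We determine the price of anomalous errors when $d$ grows with $n$. For $d=o(n)$, Shannon's lower bound on the cost is attainable within a factor $1+o(1)$ if and only if $d/n^{2/3}\to\infty$. The same is true of every discrete memoryless channel with positive dispersion. For the Gaussian channel at any signal-to-noise ratio $\gamma$, if $d\to\infty$ and $d=o(n/\ln n)$, the logarithm of the ratio of the optimal cost to Shannon's bound is asymptotic to
$$\frac{\gamma+2}{\gamma+1}\,\arcsin\!\Big(\frac{\gamma}{\gamma+2}\Big)\cdot n\Big(\frac qd\Big)^{3/2}.$$
In the same range, we also find the constant for continuous weight profiles in the cost, and for the weak-noise cost when outages of probability $e^{-\Theta(n/d)}$ are allowed. The converse applies to all measurable modulators.

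## 1 Introduction

A vector $u\in[0,1]^d$ is to be conveyed over the additive white Gaussian noise channel
$$Y=f_n(u)+Z,\qquad Z\sim\mathcal N(0,I_n),\qquad \|f_n(u)\|^2\le n\gamma. \tag{1}$$
Both the modulator and the estimator may be designed freely. By the data processing theorem, the $q$-th moment of the error per component is at least a known constant times $e^{-qnC/d}$, where $C=\frac12\ln(1+\gamma)$. We call this Shannon's bound.

The obstacle to attaining it is the threshold effect [1, Chap. 8]. An efficient modulator folds the parameter space tightly, and then a rare noise vector causes a very large, *anomalous* error. Köken, Gündüz and Tuncel [2] and Merhav [3] set such errors aside as outages and studied the remaining *weak-noise* cost. In [4], Merhav treated vectors of fixed dimension with vanishing outage probability. Under regularity conditions and with equal weights, he found the best weak-noise exponent to be $qC/d$, the exponent of Shannon's bound.

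At the other extreme, when $d$ is proportional to $n$, the source–channel coding theorem shows that anomalous errors cost nothing asymptotically. The dimension therefore connects two different theories. How many parameters must be modulated together before anomalous errors become harmless? What do they cost until then?

Earlier results leave both questions open. Burnashev [5] found the exact exponent for a scalar parameter and $q\ge2$, but with unlimited bandwidth. For fixed $d$, the converse of [6] (see [7], [8] for Gaussian channels) bounds the exponent by Gallager's function $E_0(q/d)$. For large $d$, this is $qC/d-\Theta(d^{-2})$. Quantization followed by channel coding guarantees only $qC/d-\Theta(d^{-3/2})$; see [6], [9], [10]. Extrapolated to growing $d$, these bounds place the transition somewhere between $n^{1/2}$ and $n^{2/3}$. Weinberger and Merhav [7] suggested that unequal error protection might help, but did not demonstrate a gain. The converse of Kochman, Ordentlich and Polyanskiy [11] on expected distortion concerns $d$ proportional to $n$.

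We show that the transition is at $n^{2/3}$, for the Gaussian channel and for every discrete memoryless channel (DMC) with positive dispersion. For the Gaussian channel, with $d\to\infty$ and $d=o(n/\ln n)$, we also find the exact leading term of the loss, including its dependence on the outage constraint.

The main difficulty is the converse. A bound on the expected cost restricts errors of all sizes at once, and the proof must use these restrictions jointly. We embed (1) in continuous time and let a jammer attenuate, at each resolution of the parameter, the part of the signal that the receiver has not yet learned. A system with small expected cost must survive this jammer, although the jammer lowers the information that can be conveyed.

Section 2 sets up the problem. Section 3 states and discusses the two theorems, Sections 4 and 5 prove them, and Section 6 concludes.

## 2 Notation, Problem Formulation and Assumptions

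### 2.1 Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_q$ is the $\ell_q$ norm, and $[x]_+=\max\{x,0\}$. Limits are taken as $n\to\infty$, with $d=d_n$. The numbers $\gamma>0$ and $q\ge1$ are fixed. The letter $c$, without a subscript, denotes a positive constant that is independent of $n$ and may change from line to line. All maps are measurable.

### 2.2 Problem Formulation and Assumptions

We use the formulation of [4]. A system consists of a modulator $f_n$ as in (1), an estimator $g_n:\mathbb R^n\to[0,1]^d$, and outage sets $\mathcal O_n(u)\subset\mathbb R^n$ with $\Pr\{Z\in\mathcal O_n(u)\}\le\delta_n$ for all $u$. Its weak-noise cost at $u$ is
$$\mathbf E\{\rho(g_n(Y)-u)\mid Z\notin\mathcal O_n(u)\},\qquad \rho(x)=\sum_{i=1}^dW_i|x_i|^q,\qquad\prod_iW_i=1. \tag{2}$$
Let $D_n$ be the infimum, over all systems, of the supremum of (2) over $u$. Let $\bar D_n\le D_n$ be the infimum of its uniform average. When $\delta_n=0$, every error is counted.

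Shannon's bound is
$$D_n^{\rm S}=\frac{d\,e^{-qnC/d}}{qe\,[2\Gamma(1+1/q)]^q},$$
which equals $\frac{d}{2\pi e}e^{-2nC/d}$ for $q=2$. Indeed, let $U$ be uniform and $\mathbf E\rho(g_n(Y)-U)\le D$. The maximum entropy bound under a $q$-th moment constraint gives
$$I(U;Y)\ge nC-\frac dq\ln\frac{D}{D_n^{\rm S}}. \tag{3}$$
Hence $\bar D_n\ge D_n^{\rm S}$ when $\delta_n=0$.

Theorem 1 uses the following assumptions.

**A.1** $d\to\infty$ and $d=o(n/\ln n)$.

**A.2** $\frac{d}{qn}\ln\frac1{\delta_n}\to\lambda\in(0,\infty]$. The case $\delta_n=0$ is included, with $\lambda=\infty$.

**A.3** There is a continuous function $r:[0,1]\to(0,\infty)$ with $\int_0^1r=C$ such that $W_i=\exp\{qn(r_i-C)/d\}$, where $r_i$ is the mean of $r$ over $[\frac{i-1}d,\frac id]$.

In A.3, $r_i/d$ is the rate that [4] assigns to the $i$-th component. Equal weights correspond to $r\equiv C$.

## 3 Main Results

The function $H(\theta)=\int_0^1\min\{\theta,r(x)\}\,dx$ increases strictly from $0$ to $C$ on $[0,\max r]$. Put $b(h)=\min\{\lambda,H^{-1}(h)\}$ and define
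$$\Psi=\sup\Big\{\int_0^C\frac{s(h)\,dh}{\cosh^2h}\ :\ \int_0^{h'}\frac{s^2(h)\,dh}{\cosh^2h}\le b(h')\ \text{ for all }h'\in[0,C]\Big\},$$
$$\kappa=(1+e^{-2C})\,\Psi. \tag{4}$$

For equal weights, $b(h)=\min\{\lambda,h\}$ and the supremum is explicit. Choose $\sigma\in(0,\cosh C]$ so that
$$\int_0^C\min\Big\{1,\frac{\sigma^2}{\cosh^2h}\Big\}dh=\min\{\lambda,C\}.$$
Then $s^*(h)=\min\{\cosh h,\sigma\}$ is feasible. The function $1/s^*$ is a positive mixture of indicators of intervals $[0,h']$ on which $s^*$ meets the constraint with equality. Integrating $2s\le s^2/s^*+s^*$ against $dh/\cosh^2h$ therefore shows that $s^*$ is optimal. In particular, for equal weights and $\lambda\ge C$,
$$\kappa=(1+e^{-2C})\int_0^C\frac{dh}{\cosh h}=\frac{\gamma+2}{\gamma+1}\arcsin\frac{\gamma}{\gamma+2}. \tag{5}$$

**Theorem 1.** *For the channel (1), under A.1–A.3,*
$$\ln\frac{D_n}{D_n^{\rm S}}=(\kappa+o(1))\,n\Big(\frac qd\Big)^{3/2}.$$
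*The same holds for $\bar D_n$.*

For a DMC $p(y|x)$ with finite alphabets, define $D_n$, $\bar D_n$ and $D_n^{\rm S}$ in the same way, using its capacity $C$. Let $p^*$ be the capacity-achieving output law, and let $\nu(x)$ be the variance of $\ln[p(Y|x)/p^*(Y)]$ under $p(\cdot|x)$. The *dispersion* $\mathsf V$ is the minimum of $\sum_x\pi(x)\nu(x)$ over capacity-achieving input laws $\pi$.

**Theorem 2.** *Consider the channel (1), or a DMC with $\mathsf V>0$. Assume equal weights and $\delta_n=0$.*

*(a) If $1\le d=o(n/\ln n)$, then $\ln(D_n/D_n^{\rm S})=\Theta(n/d^{3/2})$.*

*(b) If $1\le d=o(n)$, then $D_n/D_n^{\rm S}\to1$ if and only if $d/n^{2/3}\to\infty$.*

*The same holds for $\bar D_n$.*

We now comment on these results.

**Performance as a function of $d$.** Take the mean square error on the Gaussian channel, with equal weights and no outage. For $d\ll n^{2/3}$, the optimum exceeds Shannon's bound by an unbounded factor. For $d\sim\beta n^{2/3}$,
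$$D_n\sim\frac d{2\pi e}\,e^{-2nC/d}\cdot\exp\{\kappa\,(2/\beta)^{3/2}\},$$
with $\kappa$ from (5). For $n^{2/3}\ll d\ll n/\ln n$, the relative excess tends to zero and is asymptotic to $\kappa n(2/d)^{3/2}$.

**The achievability.** The customary design protects all bits equally, and either treats every decoding error as an outage or charges it the largest possible cost. This is the one-layer case of Section 4.2. For equal weights it gives the constant
$$\kappa_1=(1+e^{-2C})\sqrt{\min\{\lambda,C\}\tanh C}.$$
By the Cauchy–Schwarz inequality, $\kappa=\kappa_1$ exactly when $s^*$ is constant, that is, when $\lambda\le\gamma/(\gamma+2)$. Under a stricter outage constraint, layering gives a smaller constant. Without outage, $\kappa_1\to\infty$ as $\gamma\to\infty$, whereas $\kappa\to\pi/2$. In the present regime, this confirms the suggestion made in [7].

Our scheme is a superposition code [12]. Such codes were used for a related estimation problem in [13]. The program (4) has the form familiar from the generalized random energy model [14].

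**The converse.** The Gaussian converse builds on Duncan's relation between information and causal estimation [15] and on Costa's concavity of entropy power [16]. The link between them is an inequality in Hilbert space, Lemma 1 below, which tells the jammer how strongly to attack each resolution. The converse of Theorem 2 is simpler and gives only the order of the loss. Like [11] and [17], it compares two channels through an auxiliary description of the source.

## 4 Proof of Theorem 1

### 4.1 Preliminaries

Put $\varepsilon=\sqrt{q/d}$. By A.1,
$$\varepsilon\to0,\qquad \ln n=o(\varepsilon^2n).$$
Thus $e^{-c\varepsilon^2n}$ is eventually smaller than every negative power of $n$.

Rescale the $i$-th coordinate by $W_i^{1/q}$. The cost becomes $\|\cdot\|_q^q$, and the parameter set becomes a box of volume one with sides $e^{n(r_i-C)/d}$. The ball $\{x:\|x\|_q^q\le D\}$ has volume $v(D)=[2\Gamma(1+1/q)]^dD^{d/q}/\Gamma(1+d/q)$. Stirling's formula gives
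$$\ln v(D)=-nC+\varepsilon^{-2}\ln(D/D_n^{\rm S})+O(\ln n). \tag{6}$$

We shall use the covering theorem of Rogers and Zong [18]. For $d\ge3$, a convex body $A$ can be covered by at most
$$(d\ln d+d\ln\ln d+5d)\,\frac{\mathrm{vol}(A-K)}{\mathrm{vol}(K)} \tag{7}$$
translates of a convex body $K$.

**Nested partitions.** Fix an integer $L$. For $0\le k\le L$, let
$$\theta_k=\frac kL\max r,\qquad h_k=H(\theta_k),\qquad t_k=\tanh h_k,\qquad c_k=1+e^{-2h_k}.$$
For $k\ge1$, let $w_k=t_k-t_{k-1}$ and $\Delta_k=e^{n(\theta_k-C)/d}$.

Form the partition $\mathcal P_k$ by cutting side $i$ into $2^{\lfloor n[r_i-\theta_k]_+/(d\ln2)\rfloor}$ equal parts. These partitions become coarser as $k$ increases, and $\mathcal P_L$ has one cell. Every side of a cell of $\mathcal P_k$ has length at most $2\Delta_k$, and every side produced by cutting has length at least $\Delta_k$. Moreover,
$$\ln|\mathcal P_k|=n(C-h_k)+o(n),\qquad \Delta_k^q=D_n^{\rm S}\,e^{\varepsilon^2n(\theta_k+o(1))}. \tag{8}$$
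Write $T_k(u)$ for the cell of $\mathcal P_k$ containing $u$, and put $T_0(u)=u$.

**A finite program.** For non-negative budgets $b_1,\dots,b_L$, define
$$\Psi_L(b_1,\dots,b_L)=\max\Big\{\sum_js_jw_j:\ s_j\ge0,\ \ \sum_{j\le k}s_j^2w_j\le b_k\ \text{ for all }k\Big\}.$$
Using step functions for the first inequality and Jensen's inequality for the second, we have
$$\Psi_L(b(h_0),\dots,b(h_{L-1}))\le\Psi\le\Psi_L(b(h_1),\dots,b(h_L)). \tag{9}$$

Adding $\eta$ to every budget increases $\Psi_L$ by at most $\sqrt\eta$. To see this, split $s_j^2=s_j'^2+s_j''^2$, where $s''$ takes the first $\eta$ units of the cumulative energy $\sum s_j^2w_j$. Then $s'$ satisfies the original budgets, $s_j\le s_j'+s_j''$, and $\sum s_j''w_j\le\sqrt\eta$. Since $b(h_k)-b(h_{k-1})\le(\max r)/L$, both ends of (9) tend to $\Psi$ as $L\to\infty$.

**Lemma 1.** *Let all budgets be positive, except that $b_1=0$ is allowed when $L\ge2$. Let $\mathbf e_0=0,\mathbf e_1,\dots,\mathbf e_L$ be vectors in a Hilbert space with $\|\mathbf e_k\|^2\le t_k$ for all $k$ and $\|\mathbf e_L\|^2=t_L$. There are numbers $0\le s_1\le\dots\le s_L$, with $s_1=0$ if $b_1=0$, such that the vectors*
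$$\mathbf a_k=\sum_{j\le k}s_j(\mathbf e_j-\mathbf e_{j-1})$$
*have the following properties.*

*(a) $\|\mathbf a_k\|^2\le b_k$, with equality if $k=L$ or $s_k<s_{k+1}$.*

*(b) $\langle\mathbf a_L,\mathbf e_L\rangle\ge\Psi_L(b_1,\dots,b_L)$.*

*Proof.* Start with all $s_j=0$, and freeze $s_1$ if $b_1=0$. Raise the unfrozen variables together until some constraint with an unfrozen index first holds with equality. Freeze all variables up to the largest such index, and repeat. Each round ends, because $\mathbf e_L\ne\mathbf e_k$ for $k<L$. This proves (a), and it makes $s_k$ positive whenever $b_k$ is.

For (b), take squared norms in the identity $\mathbf a_k-s_k\mathbf e_k=\mathbf a_{k-1}-s_k\mathbf e_{k-1}$. Divide by $s_k$ and sum over the indices with $s_k>0$. This gives
$$2\langle\mathbf a_L,\mathbf e_L\rangle=\sum_k\frac{\|\mathbf a_k\|^2-\|\mathbf a_{k-1}\|^2}{s_k}+\sum_ks_k\big(\|\mathbf e_k\|^2-\|\mathbf e_{k-1}\|^2\big).$$
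Let $(\sigma_j)$ be feasible for $\Psi_L$, so that $\sigma_1=0$ if $b_1=0$. Put $1/s_{L+1}=0$. By summation by parts and (a), the first sum equals
$$\sum_kb_k\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\ \ge\ \sum_k\frac{\sigma_k^2w_k}{s_k}.$$
The second sum equals
$$s_Lt_L-\sum_{k=1}^{L-1}(s_{k+1}-s_k)\|\mathbf e_k\|^2\ \ge\ \sum_ks_kw_k.$$
Since $\sigma_k^2/s_k+s_k\ge2\sigma_k$, part (b) follows. ∎

### 4.2 Achievability

Fix $\eta>0$ and set $b_k=b(h_k)+\eta$. Apply Lemma 1(a) to vectors whose increments are orthogonal with squared norms $w_j$. This yields non-decreasing numbers $s_j$ with
$$y:=\sum_js_jw_j\le\Psi_L(b_1,\dots,b_L).$$
Delete each level $k<L$ for which $s_k=s_{k+1}$, and renumber the remaining levels as $1,\dots,m$. With $w_j$ recomputed accordingly,
$$\sum_{j\le k}s_j^2w_j=b_k,\qquad k=1,\dots,m.$$
Put $y_k=\sum_{j\le k}s_jw_j$, so that $y_m=y$. Define
$$\kappa'=(1+e^{-2C})y+\eta,\qquad D=D_n^{\rm S}e^{\kappa'\varepsilon^3n}.$$

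**The quantizer.** Every side of a cell of $\mathcal P_1$ exceeds $D^{1/q}$ by a factor of at least $e^{cn/d}$. Enlarging the cell by an $\ell_q$ ball of radius $D^{1/q}$ therefore multiplies its volume by $1+o(1)$. By (7), the cell is covered by
$$M_1=\big\lceil n^2/(|\mathcal P_1|\,v(D))\big\rceil$$
such balls. Their centers can be moved into the cell by coordinatewise projection.

The centers are the leaves, at level $0$, of a tree whose level-$k$ nodes are the cells of $\mathcal P_k$. Let $M_k$ be the number of children of a level-$k$ node. By (6) and (8),
$$\frac1n\ln(M_1\cdots M_k)\to h_k,\qquad \ln(M_1\cdots M_m)=nC-\kappa'\varepsilon n+O(\ln n).$$

**The code.** Begin with a larger tree, having $2M_k$ children per level-$k$ node. Define $S_0=1$ and
$$\frac n2\ln S_k=\ln(2^kM_1\cdots M_k)+\varepsilon n\,c_ky_k. \tag{10}$$
Then $S_k\to e^{2h_k}$ and $S_m=(1+\gamma)e^{-2\eta\varepsilon+o(\varepsilon)}$. Attach an independent $\mathcal N(0,(S_k-S_{k-1})I_n)$ vector to each edge between levels $k$ and $k-1$. A leaf is sent as the sum $X_1+\dots+X_m$ of the vectors on its path.

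The decoder descends from the root. At stage $k$, if it holds the correct level-$k$ node, it subtracts the known vectors and obtains
$$Z_k=Z+X_1+\dots+X_k.$$
Let $\varphi_S$ be the $\mathcal N(0,SI_n)$ density, and put $\omega=(b_m+1)\varepsilon^2n$. A descendant at level $j<k$, whose path from the current node has vector sum $x$, *passes* if
$$\frac{\varphi_{S_j}(Z_k-x)}{\varphi_{S_k}(Z_k)}\ge e^\omega\prod_{i=j+1}^k(2M_i).$$
The decoder selects a child whose subtree contains a passing node, or an arbitrary child if there is none.

For a node in the subtree of a wrong child, $x$ is independent of $Z_k$, and the ratio has mean one. By Markov's inequality and the union bound, the probability of any such false pass is at most $m^2e^{-\omega}$, averaged over the code.

Call a leaf *good* if two conditions hold:

- its false-pass probability, given the code, is at most $ne^{-\omega}$;
- all inner products $\langle X_i,X_j\rangle$ on its path are within $\sqrt{n\ln n}=o(\varepsilon n)$ of their means.

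For some code, a fraction $1-o(1)$ of the leaves are good. Call a node good if at least half of its children are good. The fraction of bad nodes at most doubles from one level to the next, so the root is good. We can therefore keep a subtree with $M_k$ children per level-$k$ node and only good leaves. Its codewords have energy $n(S_m-1)+o(\varepsilon n)\le n\gamma$.

**The error probabilities.** Fix a good leaf. Define
$$\zeta_j=\frac{\|Z\|^2}2-\frac{\|Z_j\|^2}{2S_j},\qquad \chi_j=\zeta_j-\varepsilon nc_jy_j,$$
so that $\zeta_0=\chi_0=0$. By (10), the true level-$j$ node passes at stage $k$ exactly when $\chi_j\ge\chi_k+\omega$.

Suppose that no true node passes at stage $k$. Then $\chi_j<\chi_k+\omega$ for all $0\le j<k$, and in particular $\chi_k+\omega>0$. Since $s_j$ increases and $c_j$ decreases with $j$,
$$\sum_{j\le k}s_j\Big(\frac{\chi_j}{c_j}-\frac{\chi_{j-1}}{c_{j-1}}\Big)=\frac{s_k\chi_k}{c_k}-\sum_{j=1}^{k-1}(s_{j+1}-s_j)\frac{\chi_j}{c_j}\ge-\frac{s_k\omega}{c_k}.$$
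As $\omega=o(\varepsilon n)$, this implies
$$\sum_{j\le k}s_j\Big(\frac{\zeta_j}{c_j}-\frac{\zeta_{j-1}}{c_{j-1}}\Big)\ge\varepsilon n\,(b_k-o(1)). \tag{11}$$

Up to a deterministic term of size $o(\varepsilon n)$,
$$\zeta_j=\frac{S_j-1}{2S_j}(\|Z\|^2-n)-\frac{\langle Z,X_1+\dots+X_j\rangle}{S_j}.$$
Hence, for $i\le j$,
$$\frac1n\mathrm{Cov}(\zeta_i,\zeta_j)=\frac{(S_i-1)(S_j+1)}{2S_iS_j}+o(1)\to\frac12c_ic_jt_i.$$
The increments of $\zeta_j/c_j$ are thus asymptotically uncorrelated, with variances asymptotic to $nw_j/2$.

The left side of (11) has the form $a(\|Z\|^2-n)+\langle x,Z\rangle+o(\varepsilon n)$, with $a=O(1)$ and variance $n(b_k/2+o(1))$. Its logarithmic moment generating function at $2\varepsilon$ is therefore $\varepsilon^2n(b_k+o(1))$. Chernoff's bound, together with the false-pass bound, gives
$$\Pr\{\text{the first wrong decision is at stage }k\}\le e^{-\varepsilon^2n(b_k-o(1))},$$
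uniformly over the leaves.

**The cost.** Declare an outage when the first wrong decision is at a stage with $\theta_k>\lambda$. At such stages $b_k=\lambda+\eta$, so the outage constraint holds for large $n$.

At every other stage, $b_k=\theta_k+\eta$. A first error at stage $k$ leaves the estimate in the correct cell of $\mathcal P_k$, and so costs at most $d(2\Delta_k)^q$. By (8), these errors contribute at most $D_n^{\rm S}e^{-c\varepsilon^2n}$ to the expectation. Correct decoding costs at most $D$. Hence
$$D_n\le D\,(1+e^{-c\varepsilon^2n}),$$
where the last factor also absorbs the conditioning on no outage. Since $\varepsilon^3n\ge n^{-1/2}$, we obtain $\ln(D_n/D_n^{\rm S})\le(\kappa'+o(1))\varepsilon^3n$. Letting $\eta\to0$ and $L\to\infty$ proves the upper bound.

### 4.3 Converse

Suppose that, along a subsequence, there are systems with average weak-noise cost at most
$$D=D_n^{\rm S}e^{\kappa'\varepsilon^3n},$$
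where $\kappa'$ is a fixed real number. We prove that $\kappa'\ge\kappa$. Fix $L\ge2$ and $\eta\in(0,1)$, and use the partitions of Section 4.1.

**Step 1: The coarse cells are decodable.** Call $u$ *regular* if its weak-noise cost is at most $(1+1/d)D$ and, for every $k$, it lies farther than $\Delta_k/n^3$ from all internal walls of $\mathcal P_k$. The regular points have volume at least
$$\frac1{d+1}-\frac{2Ld}{n^3}\ge\frac1n.$$
For regular $u$ and $1\le k<L$, Markov's inequality and (8) give
$$\Pr\{T_k(g_n(Y))\ne T_k(u)\}\le\delta_n+\frac{2Dn^{3q}}{\Delta_k^q}\le e^{-\varepsilon^2n(b(h_k)-o(1))}. \tag{12}$$

**Step 2: Information profiles.** Let $U$ be uniform on the box, let $X=f_n(U)$, and let
$$Y_\tau=\tau X+B_\tau,\qquad0\le\tau\le1,$$
where $B$ is a standard Brownian motion in $\mathbb R^n$. Then $Y_1$ is the channel output. Write $T_k=T_k(U)$ and define the processes
$$\hat X_k=\mathbf E\{X\mid T_k,Y_\tau\},\qquad R_k=X-\hat X_k,\qquad V_k=\hat X_{k-1}-\hat X_k.$$
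Then $R_k=V_1+\dots+V_k$, and all these vectors have norm at most $2\sqrt{n\gamma}$. From now on, $\hat X_k$ denotes this fixed function of $(T_k,\tau,Y_\tau)$, even when the probability measure is changed.

Let $\imath_k(\tau)$ be the conditional information density of $U$ and $Y_\tau$ given $T_k$. Itô's formula gives
$$\imath_k(\tau)=\frac12\int_0^\tau\|R_k\|^2d\tau'+\int_0^\tau\langle R_k,dB\rangle. \tag{13}$$
Thus the functions $F_k^u(\tau)=\frac1n\mathbf E\{\imath_k(\tau)\mid U=u\}$ vanish at zero and are $2\gamma$-Lipschitz.

The set of $L$-tuples of such functions is compact in the uniform norm. It can therefore be covered by $n$ balls of radius $o(1)$. Apply the pigeonhole principle and pass to a subsequence. We obtain functions $F_1,\dots,F_L$ and sets $\mathcal G_n$ of regular points such that
$$\mathrm{vol}(\mathcal G_n)\ge n^{-2},\qquad F_k^u(\tau)\to F_k(\tau)\quad\text{uniformly in }u\in\mathcal G_n\text{ and }\tau.$$
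Put $F_0=0$, and let $P$ be the law of $(U,(Y_\tau))$ conditioned on $U\in\mathcal G_n$.

**Lemma 2.** *Each $F_k-F_{k-1}$ is non-decreasing, and $F_L(\tau)=\frac12\ln(1+\gamma\tau)$. With $N_k(\tau)=1+t_k(2\tau-1)$,*
$$\int_0^1N_k^2\,dF_k\le t_k\quad\text{for all }k,\qquad N_L\,dF_L=t_L\,d\tau.$$

*Proof.* Let $I_k(\tau)=I(U;Y_\tau|T_k)$ under $P$. The difference $\mathbf E_P\,\imath_k(\tau)-I_k(\tau)$ is the conditional divergence between the laws of $Y_\tau$ given $T_k$, with and without conditioning on $\mathcal G_n$. It lies in $[0,2\ln n]$, so $I_k/n\to F_k$.

By the I–MMSE relation [19], $I_k'(\tau)$ is half the minimum mean square error of $X$ given $(T_k,Y_\tau)$ under $P$. This is non-decreasing in $k$, which proves the first assertion.

Costa's theorem [16] states that the entropy power of $X+\sqrt t\,Z$ is concave in $t$. By the perspective transformation, the entropy power of $\sqrt\tau X+Z$ is concave in $\tau$. Geometric means preserve concavity, so this remains true conditionally on $T_k$. Hence $e^{2I_k/n}$ is concave, and so is $e^{2F_k}$.

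We next bound the values at $\tau=1$. If an event has probability $p_1$ under a joint law and $p_0$ under the product of its marginals, then the mutual information is at least $p_1\ln(1/p_0)-\ln2$. We use this twice.

- The event $\|g_n(Y_1)-U\|_q^q\le nD$ has $p_1\to1$ and $p_0\le n^2v(nD)=e^{-nC+o(n)}$, by (6) and A.1. Hence $F_L(1)\ge C$.
- The event $T_k(g_n(Y_1))=T_k$ has $p_1\to1$ by (12), and $p_0\le n^2/|\mathcal P_k|$. Hence $I(T_k;Y_1)\ge n(C-h_k)-o(n)$. Since $I(U;Y_1)\le nC$, it follows that $F_k(1)\le h_k$.

The capacity bound gives $e^{2F_L(\tau)}\le1+\gamma\tau$. Concavity and $F_L(1)\ge C$ force equality. The formula for $N_L\,dF_L$ follows.

For general $k$, concavity gives
$$e^{2(F_k(\tau)-F_k(1))}\ge\tau+(1-\tau)e^{-2h_k}=\frac{N_k(\tau)}{N_k(1)}.$$
Thus $dF_k$ gives every interval $[\tau,1]$ no more mass than the measure $t_k\,d\tau/N_k$ does. Since $N_k^2$ is positive and increasing,
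$$\int N_k^2\,dF_k\le t_k\int N_k\,d\tau=t_k.\qquad∎$$

Write $\mu_j$ for the non-negative measure $d(F_j-F_{j-1})$.

**Step 3: The profiles govern typical paths.** Say that a sequence of random variables converges *exponentially* if every fixed deviation from its limit has probability at most $e^{-cn}$ for large $n$.

**Lemma 3.** *Under $P$, for every polynomial $\phi$, the following limits hold exponentially:*
$$\frac1{2n}\int_0^1\phi\,\langle V_i,V_j\rangle\,d\tau\to\mathbf 1\{i=j\}\int\phi\,d\mu_j,$$
$$\frac1n\int_0^1\phi\,\langle V_j,\hat X_L\rangle\,d\tau\to0,\qquad\frac1n\int_0^1\phi\,\langle V_j,Y_\tau\rangle\,d\tau\to0.$$

*Proof.* A continuous martingale that starts at zero and has quadratic variation at most $a$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2a)}$.

First work without conditioning on $\mathcal G_n$. Given $T_k$, the variable $Y_\tau$ is sufficient for $U$ among the observations up to time $\tau$. By the innovation theorem [20], $B^k_\tau=Y_\tau-\int_0^\tau\hat X_k\,d\tau'$ is therefore a Brownian motion in the filtration of $(T_k,Y)$. If $\psi$ is continuous, adapted to that filtration, and of norm $O(\sqrt n)$, then
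$$\frac1n\int\langle\psi,R_k\rangle\,d\tau=\frac1n\int\langle\psi,dB^k\rangle-\frac1n\int\langle\psi,dB\rangle\to0 \tag{14}$$
exponentially. Conditioning on $\mathcal G_n$ multiplies probabilities by at most $n^2$, so (14) also holds under $P$.

Taking $\psi=\phi\hat X_L$ gives the second limit. Taking $\psi=\phi Y_\tau$ gives the third. Here we stop $Y$ when its norm reaches a large multiple of $\sqrt n$, an event of exponentially small probability.

Given $U$, the variable $\imath_k(\tau)$ is a $2\sqrt{n\gamma}$-Lipschitz function of $B_\tau$, because its gradient is $R_k$. Gaussian concentration and (13) show that
$$\frac1{2n}\int_0^\tau\|R_k\|^2d\tau'\to F_k(\tau)$$
exponentially. Both sides are $2\gamma$-Lipschitz in $\tau$, so the convergence is uniform in $\tau$.

For $k\le l$, we have $\langle R_k,R_l\rangle=\|R_k\|^2+\langle R_k,\hat X_k-\hat X_l\rangle$. By (14),
$$\frac1{2n}\int\phi\,\langle R_k,R_l\rangle\,d\tau\to\int\phi\,dF_k.$$
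Taking differences in $k$ and $l$ proves the first limit. ∎

**Step 4: The jammer.** In the Hilbert space $\bigoplus_{j=1}^LL^2(\mu_j)$, let $\mathbf e_k$ have coordinates $N_k$ for $j\le k$ and zero for $j>k$. Then $\|\mathbf e_k\|^2=\int N_k^2\,dF_k$, so these vectors satisfy the hypotheses of Lemma 1. Apply that lemma with
$$b_k=(1-\eta)\,b(h_{k-1}).$$
Since $b_1=0$, we have $s_1=0$. Define the affine functions
$$\beta_k=-\sum_{j\le k}s_j(N_j-N_{j-1}),\qquad\alpha_k=\beta_k+s_kN_k.$$
Then $\int\beta_k\,d\tau=0$ and $\alpha_1=\beta_1=0$. The $j$-th coordinate of $\mathbf a_k$ is $\alpha_j-\beta_k$ for $j\le k$, and zero otherwise. Also, $\int N_L\beta_L\,dF_L=0$ by Lemma 2. The two conclusions of Lemma 1 therefore read
$$\sum_{j\le k}\int(\alpha_j-\beta_k)^2d\mu_j\le b_k, \tag{15}$$
$$\sum_{j\le L}\int N_L\alpha_j\,d\mu_j\ge\Psi_L(b_1,\dots,b_L). \tag{16}$$

Put $J_\tau=\sum_j\alpha_j(\tau)V_j(\tau)$, and define a new measure by
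$$\frac{dQ}{dP}=\exp\Big\{-\varepsilon\int\langle J,dB\rangle-\frac{\varepsilon^2}2\int\|J\|^2d\tau\Big\}.$$
The drift is bounded, so Girsanov's theorem [20] applies. Under $Q$, the parameter is still uniform on $\mathcal G_n$, and
$$dY_\tau=(X-\varepsilon J_\tau)\,d\tau+d\tilde B_\tau,$$
where $\tilde B$ is a Brownian motion independent of $U$.

Since $\|J\|=O(\sqrt n)$, the Cauchy–Schwarz inequality gives $Q(A)^2\le e^{O(\varepsilon^2n)}P(A)$ for every event $A$. As $\varepsilon\to0$, Lemma 3 remains true under $Q$.

**Step 5: A receiver that survives the jammer.** Let
$$\ell_k=\frac{1-\varepsilon\beta_k}{(1+\varepsilon^2\int\beta_k^2\,d\tau)^{1/2}},$$
so that $\int\ell_k^2\,d\tau=1$. Define
$$\tilde Y_k=\int_0^1\ell_k\Big(dY_\tau+\varepsilon\sum_{j>k}\alpha_jV_j\,d\tau\Big)+\int_0^1(\ell_k^2-\ell_k)\hat X_k\,d\tau.$$
This vector can be computed from $T_k$ and the observed path, because $T_k$ determines all coarser cells. Substituting the equation for $Y$ gives
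$$\tilde Y_k=X+\int_0^1\ell_k\,(d\tilde B-\Lambda_k\,d\tau),$$
where
$$\Lambda_k=\varepsilon\sum_{j\le k}\alpha_jV_j-(1-\ell_k)R_k=\varepsilon\sum_{j\le k}(\alpha_j-\beta_k)V_j+O(\varepsilon^2\sqrt n).$$

For $k\ge2$, define a measure $Q_k$ by
$$\ln\frac{dQ}{dQ_k}=\frac12\int\|\Lambda_k\|^2d\tau-\int\langle\Lambda_k,d\tilde B\rangle. \tag{17}$$
Under $Q_k$, the process $\tilde B-\int\Lambda_k\,d\tau$ is a Brownian motion independent of $U$. Given $U$, the vector $\tilde Y_k$ then has law $\mathcal N(X,I_n)$, so (12) applies to it.

Under $Q$, Lemma 3 and (15) control the first term of (17). The second term is a martingale with quadratic variation $O(\varepsilon^2n)$. Hence (17) is at most $x_k=(1-\eta/2)\,b(h_{k-1})\,\varepsilon^2n$, except with $Q$-probability $e^{-c\varepsilon^2n}$. Since $b(h_{k-1})>0$,
$$\begin{aligned}Q\{T_{k-1}(g_n(\tilde Y_k))\ne T_{k-1}\}&\le e^{-c\varepsilon^2n}+e^{x_k}\,Q_k\{T_{k-1}(g_n(\tilde Y_k))\ne T_{k-1}\}\\&\le2e^{-c\varepsilon^2n}.\end{aligned}$$

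The receiver starts with the trivial cell $T_L$. For $k=L,\dots,2$, it computes $\tilde Y_k$ from its current cell and selects $T_{k-1}(g_n(\tilde Y_k))$ as the next cell. Finally, it outputs $\hat U=g_n(\tilde Y_1)$. This estimate depends on the observed path alone.

Because $\Lambda_1=0$, correct cell decisions give $\tilde Y_1=X+\tilde B_1$, an output of the original channel. Apply Markov's inequality, conditioned on no outage, to that output. With $D'=(1+1/d)^2D$, we obtain
$$Q\{\|\hat U-U\|_q^q\le D'\}\ge\frac{1-\delta_n}{d+1}-2Le^{-c\varepsilon^2n}. \tag{18}$$

**Step 6: The jammer lowers the information.** Let $Q^*$ be the law of the path $\tau X^*+B_\tau$, where $X^*\sim\mathcal N(0,\gamma I_n)$. Its density with respect to Wiener measure is
$$\exp\Big\{\frac{\gamma\|Y_1\|^2}{2(1+\gamma)}-nC\Big\}.$$
Let $\jmath$ be the logarithm of the density of $Q(\cdot\,|U)$ with respect to $Q^*$. Then
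$$\jmath=nC+\frac12\int\|X-\varepsilon J\|^2d\tau+\int\langle X-\varepsilon J,d\tilde B\rangle-\frac{\gamma\|Y_1\|^2}{2(1+\gamma)}.$$

Write $A\simeq A'$ if, for every fixed $\eta'>0$, the event $|A-A'|>\eta'\varepsilon n$ has $Q$-probability at most $e^{-c\varepsilon^2n}$ for large $n$. In this sense, we may discard martingales with quadratic variation $O(n)$, terms of size $O(\varepsilon^2n)$, and $\|\tilde B_1\|^2-n$. Since $Y_1=X+\tilde B_1-\varepsilon\int J\,d\tau$,
$$\|Y_1\|^2\simeq\|X\|^2+n-2\varepsilon\int\langle J_\tau,X+\tilde B_1\rangle\,d\tau.$$
In the last integral, substitute
$$X+\tilde B_1=(1-\tau)X+Y_\tau+(\tilde B_1-\tilde B_\tau)+\varepsilon\int_0^\tau J\,d\tau'.$$
Only the first term contributes. The second is negligible by Lemma 3. The third produces the martingale $\int\langle\int_0^\tau J\,d\tau',d\tilde B_\tau\rangle$. The fourth contributes $O(\varepsilon^2n)$. Consequently,
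$$\jmath\simeq nC+\frac{\|X\|^2-n\gamma}{2(1+\gamma)}-\varepsilon\int\frac{1+\gamma\tau}{1+\gamma}\,\langle J_\tau,X\rangle\,d\tau.$$

The middle term is non-positive. Also, $(1+\gamma\tau)/(1+\gamma)=c_LN_L/2$ and $X=\hat X_L+\sum_jV_j$. Lemma 3 and (16) now show that, except with $Q$-probability $e^{-c\varepsilon^2n}$,
$$\jmath\le\jmath_0:=nC-\varepsilon n\,[c_L\Psi_L(b_1,\dots,b_L)-\eta]. \tag{19}$$

Combining (18) and (19), for large $n$,
$$\begin{aligned}\frac1{2d}&\le Q\{\|\hat U-U\|_q^q\le D',\ \jmath\le\jmath_0\}\\&\le\frac{e^{\jmath_0}}{\mathrm{vol}(\mathcal G_n)}\int_{\mathcal G_n}Q^*\{\|\hat U-u\|_q^q\le D'\}\,du\ \le\ n^2e^{\jmath_0}v(D').\end{aligned}$$
By (6), $\ln v(D')=-nC+\kappa'\varepsilon n+O(\ln n)$. Taking logarithms and dividing by $\varepsilon n$ gives
$$\kappa'\ge(1+e^{-2C})\sqrt{1-\eta}\;\Psi_L(b(h_0),\dots,b(h_{L-1}))-\eta.$$
Letting $\eta\to0$ and $L\to\infty$ yields $\kappa'\ge\kappa$. Since $\bar D_n\le D_n$, Theorem 1 follows. ∎

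## 5 Proof of Theorem 2

### 5.1 Achievability

By the random coding bound [21, Chaps. 5 and 7], for $0<\Omega<nC$ there are codes with at least $e^{nC-\Omega}$ words and maximal error probability at most $n^{O(1)}e^{-c\Omega^2/n}$. Take
$$\Omega=K\big(n/\sqrt d+\sqrt{n\ln n}\big),$$
with $K$ so large that this probability is at most $D_n^{\rm S}/(nd)$. There is a constant $d_0\ge3$ such that $\Omega\le nC/5$ for $d>d_0$ and large $n$. For $d\le d_0$, the upper bound in (a) follows from $D_n\le d$.

For $d>d_0$, put
$$D=D_n^{\rm S}\exp\Big\{\frac qd\big(2\Omega+3d\,e^{-nC/(4d)}\big)\Big\}.$$
Since $d=o(n)$, we eventually have $D/d\le e^{-qnC/(2d)}$. For every $a>0$,
$$\mathrm{vol}\Big\{x:\sum_i\mathrm{dist}(x_i,[0,1])^q\le D\Big\}\le e^{aD}\Big(\int_{\mathbb R} e^{-a\,\mathrm{dist}(x,[0,1])^q}dx\Big)^d\le e^{aD}(1+2a^{-1/q})^d.$$
With $a=\sqrt{d/D}$, the logarithm of this volume is at most $3d\,e^{-nC/(4d)}$. By (6) and (7), the cube is covered by at most $e^{nC-\Omega}$ balls of $\ell_q$ radius $D^{1/q}$.

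Send the index of a ball containing $u$. A decoding error costs at most $d$, so $D_n\le(1+1/n)D$. Therefore
$$\ln\frac{D_n}{D_n^{\rm S}}=O\Big(\frac n{d^{3/2}}+\frac{\sqrt{n\ln n}}d+e^{-nC/(4d)}\Big).$$
The first term dominates when $d=o(n/\ln n)$. All three terms vanish when $n^{2/3}\ll d\ll n$. This proves the upper bound in (a) and, together with $\bar D_n\ge D_n^{\rm S}$, the sufficiency in (b).

### 5.2 Converse

Let $d=o(n/\ln n)$, and first consider a DMC. On the support of $p(\cdot|x)$, define
$$p_s(y|x)\propto p(y|x)^{1-s}p^*(y)^s.$$
By Taylor's theorem, there is a constant $K$ such that, for all $x$ and $0\le s\le1$,
$$\sum_y\frac{p_s^2(y|x)}{p(y|x)}\le e^{Ks^2},\qquad|\partial_sp_s|\le Kp_s,$$
$$\sum_yp_s(y|x)\ln\frac{p_s(y|x)}{p^*(y)}\le C-s\nu(x)+Ks^2. \tag{20}$$
A subscript $s$ will indicate that the channel is $p_s$.

We shall choose small positive constants $\theta,\sigma,\alpha$, in that order, with $\theta<\min\{1,C\}$, $K\sigma^2\le\theta/4$ and $\alpha\le\theta/4$. Put $s_0=\sigma/\sqrt d$. Suppose that $U$ is uniform and that the average cost $D$ satisfies
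$$\frac dq\ln\frac D{D_n^{\rm S}}\le\frac{\alpha n}{\sqrt d}. \tag{21}$$
By (3), the time-averaged input law $\pi$ has single-letter mutual information at least $C-\alpha$. By compactness, $\sum_x\pi(x)\nu(x)\ge\mathsf V/2$ if $\alpha$ is small enough. Then (20) gives
$$I_s(U;Y)\le n\,(C-s\mathsf V/2+Ks^2). \tag{22}$$

Let $\Delta=e^{n(\theta-C)/d}$. Cut every side of the cube into $\lfloor1/\Delta\rfloor$ equal parts, and let $T$ be the cell of $U$. By (21) and Markov's inequality, for large $n$,
$$\Pr\{\|g_n(Y)-U\|_q\ge\Delta/n^3\}\le e^{-n\theta/(2d)}.$$
By the Cauchy–Schwarz inequality, the same event has probability at most $e^{-n\theta/(8d)}=o(1/n)$ under each $p_s$ with $s\le s_0$. The probability that $U$ lies within $\Delta/n^3$ of a wall is at most $2d/n^3$. Fano's inequality therefore gives
$$H_s(T|Y)\le1,\qquad0\le s\le s_0.$$
Since $H(T)\ge n(C-\theta)-d$, it follows from (22) that
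$$G(s):=I_s(U;Y|T)\le2\theta n,\qquad0\le s\le s_0.$$

We next show that $G$ varies slowly, by differentiating one channel use at a time, as in [22]. Let $\pi_i$ be the conditional law of the $i$-th input given $T$ and all outputs except the $i$-th. The chain rule gives
$$G'(s)=\sum_i\mathbf E\sum_{x,y}\pi_i(x)\,\partial_sp_s(y|x)\ln\frac{p_s(y|x)}{\sum_{x'}\pi_i(x')p_s(y|x')}.$$
Put $I_i=I_s(X_i;Y_i\mid T,(Y_j)_{j\ne i})$. Since conditioning reduces entropy, $\sum_iI_i\le G(s)$.

An information density with mean $I$ has mean absolute value at most $I+\sqrt{2I}$. Indeed, the mean of its negative part is at most the total variation distance, to which Pinsker's inequality applies. Hence
$$|G'(s)|\le K\sum_i\big(I_i+\sqrt{2I_i}\big)\le K\big(G(s)+\sqrt{2nG(s)}\big)\le4K\sqrt\theta\,n.$$
Combining this with (3), (21) and (22),
$$\begin{aligned}nC-\frac{\alpha n}{\sqrt d}&\le H(T)+G(0)\\&\le I_{s_0}(U;Y)+1+G(0)-G(s_0)\\&\le nC+1-\frac{\sigma n}{\sqrt d}\Big(\frac{\mathsf V}2-K\sigma-4K\sqrt\theta\Big).\end{aligned}$$
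Choose $\theta$ and $\sigma$ so that the last bracket is at least $\mathsf V/4$, and take $\alpha<\sigma\mathsf V/8$. The inequality then fails for large $n$, so (21) is impossible.

For the Gaussian channel, let $p_s$ be the channel $Y=(1-s)X+Z$. The second moment of its likelihood ratio with respect to (1) is at most $e^{n\gamma s^2}$. The capacity formula gives (22) with $\mathsf V/2$ replaced by $\gamma/(1+\gamma)$. Mutual information is concave in the signal-to-noise ratio, so $G(0)-G(s)\le2sG(0)\le4\theta ns$. The rest of the argument is unchanged. This proves (a).

If $d/n^{2/3}$ does not tend to infinity, then $d=O(n^{2/3})$ along a subsequence. By (a), $\bar D_n/D_n^{\rm S}$ stays bounded away from one on that subsequence. This proves the necessity in (b). ∎

## 6 Summary and Outlook

We have studied modulation and estimation when the number of parameters grows sublinearly with the number of channel uses. There are three conclusions. (i) With equal weights, anomalous errors become harmless exactly when $d\gg n^{2/3}$, on the Gaussian channel and on every DMC with positive dispersion. (ii) On the Gaussian channel, under A.1–A.3, the logarithmic loss relative to Shannon's bound is asymptotic to $\kappa n(q/d)^{3/2}$ at every signal-to-noise ratio. (iii) With equal weights, the customary one-layer design gives this constant if and only if $\lambda\le\gamma/(\gamma+2)$.

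We have not determined the constant for DMCs, or for Gaussian channels with colored noise. Theorem 1 also does not cover dimensions of order $n/\ln n$ or larger. There, successive resolutions are no longer separated by factors that grow faster than every power of $n$, which both parts of its proof require.

## References

[1] J. M. Wozencraft and I. M. Jacobs, *Principles of Communication Engineering*, Wiley, 1965.

[2] E. Köken, D. Gündüz and E. Tuncel, "Energy–distortion exponents in lossy transmission of Gaussian sources over Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

[3] N. Merhav, "Trade-offs between weak-noise estimation performance and outage exponents in nonlinear modulation," arXiv:1802.04627.

[4] N. Merhav, "Weak-noise modulation–estimation of vector parameters," arXiv:1904.11178.

[5] M. V. Burnashev, "On minimum attainable mean-square error in transmission of a parameter over a channel with white Gaussian noise," *Probl. Peredachi Inf.*, vol. 21, no. 4, 1985.

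[6] N. Merhav, "Exponential error bounds on parameter modulation–estimation for discrete memoryless channels," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[7] N. Weinberger and N. Merhav, "Lower bounds on parameter modulation–estimation under bandwidth constraints," arXiv:1606.06576.

[8] A. Khina and N. Merhav, "Modulation and estimation with a helper," arXiv:2309.04277.

[9] B. Hochwald and K. Zeger, "Tradeoff between source and channel coding," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[10] B. Hochwald, "Tradeoff between source and channel coding on a Gaussian channel," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[11] Y. Kochman, O. Ordentlich and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," arXiv:1902.07979.

[12] T. M. Cover, "Broadcast channels," *IEEE Trans. Inform. Theory*, vol. 18, 1972.

[13] H. W. Chung, B. M. Sadler, L. Zheng and A. O. Hero, "Unequal error protection querying policies for the noisy 20 questions problem," arXiv:1606.09233.

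[14] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, vol. 46, 1985.

[15] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[16] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inform. Theory*, vol. 31, 1985.

[17] Z. Reznic, M. Feder and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[18] C. A. Rogers and C. Zong, "Covering convex bodies by translates of convex bodies," *Mathematika*, vol. 44, 1997.

[19] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[20] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I: General Theory*, 2nd ed., Springer, 2001.

[21] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

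[22] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inform. Theory*, vol. 55, 2009.
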